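# Aggregated Wavelet Frames on Transversal Patches: Approximation Beyond the Spline Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive frame methods for elliptic problems use the union of wavelet bases lifted to overlapping patches. For tensor product splines of order $m$ with simple knots in dimension $d\ge2$, a single basis approximates smooth functions in $H^1$ at the rate $s_0=(m-1)/d$. We show that the union can do better. On affine patches with pairwise transversal grids, the supremum of the rates for a nonzero smooth function, compactly supported in a region covered by a fixed set of patches, is exactly
$$\max\Big\{s_0,\ \min\Big\{\frac{n-1}{d},\,s^*\Big\}\Big\},\qquad s^*=\frac{m-3/2}{d-1}.$$
This holds both for aggregated trees and for unrestricted $N$-term approximation. The integer $n$ is an algebraic invariant of the patches and equals $\lfloor 4m/3\rfloor$ for two rotated squares. If $m>1+d/2$ and a smooth covering has a smooth partition of unity, parametrizing each patch twice gives every rate below $\min\{m/d,s^*\}$ for all functions in $C^\infty(\bar\Omega)\cap H_0^1(\Omega)$. For these frames, Kappei's adaptive algorithm with the partition of unity projector produces outputs of suboptimal size for every smooth solution outside a finite-dimensional space. Each of the higher rates is attained, in terms of output size, with another dual frame.

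**Mathematics Subject Classification:** 41A15, 41A25, 41A40, 42C15, 42C40, 65N15

**Key Words:** Aggregated frames, spline wavelets, saturation, tree approximation, dual frames, Besov spaces, overlapping domain decomposition

## 1 Introduction

An aggregated wavelet frame is obtained by covering a domain with overlapping images of a cube and collecting the lifted wavelet bases [5, 14]. Kappei [11] used such frames to solve semilinear elliptic equations adaptively. His benchmark is best $N$-term approximation on *aggregated trees*, that is, on unions of one tree per patch. Under hypotheses that include the boundedness of a projector $\mathbf Q$ on the approximation classes, his algorithm inherits the rate of any coefficient sequence representing the solution.

Which rates can such a sequence have? For a basis of order $m$ and the $H^1$ norm, even smooth functions are limited to
$$s_0=\frac{m-1}{d}.$$
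The direct theorems for aggregated frames in [4] and [11, Section 4.2] stay within this limit. They split a function by a partition of unity and expand each piece in one basis. A second exponent,
$$s^*=\frac{m-3/2}{d-1},$$
arises in the compression of the stiffness matrix for splines with simple knots [6, 15]. It exceeds $s_0$ exactly when $m>1+d/2$. In that theory it only serves to ensure that compression does not prevent the rate $s_0$.

We show that $s_0$ is not the limit for the frame, and that $s^*$ is an approximation barrier in its own right.

First, consider affine patches. The local polynomial spaces of the individual bases together contain all polynomials of degree below some *joint order* $n\ge m$. For transversal grids, Theorem 4.2 gives the exact rate, stated in the abstract, of every nonzero smooth function compactly supported in an overlap region. Quadratic splines on two rotated squares have the rate $3/2$ of cubic splines, although each basis alone has rate $1$. Suitable finite families of patches give $\max\{s_0,s^*\}$, and no pairwise transversal family gives more. These upper limits allow arbitrary index sets and arbitrarily large coefficients.

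Secondly, the gain can be had on the whole domain. Let $m>1+d/2$, and take a smooth covering with a smooth partition of unity. We add a second parametrization of each patch, using one explicit self-map of the cube. All smooth functions with zero boundary values then have every rate below $\min\{m/d,s^*\}$ (Theorem 5.1). This is sharp for $m\le 3d/2$, provided some point lies in only one of the original closed patches. The sharp cases include the following.

| $d$ | splines | partition of unity dual | supremum over representations |
|---|---|---|---|
| 2 | quadratic | $1$ | $3/2$ |
| 3 | quadratic | $2/3$ | $3/4$ |
| 3 | cubic | $1$ | $5/4$ |

The mechanism is as follows. A jump of the $(m-1)$st derivative across a hyperplane can be resolved at every rate below $s^*$. When $s^*>s_0$, such a jump is cheaper than a smooth function. We use infinitely many jumps to redistribute the higher derivatives among the patches, until each patch receives only polynomials that it reproduces.

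Several earlier ideas are related. Splines have Besov smoothness beyond their order when the integrability exponent is below one [9], and the resulting approximation spaces are studied in [10]. The freedom to prescribe derivatives almost everywhere appears in the work of Peetre [12] and Alberti [1]. Davydov and Rabarison [8] improved approximation orders by summing piecewise linear functions on several partitions. Their gain uses increasingly anisotropic cells, whereas our dictionaries are fixed and isotropic. We know of no earlier result giving rates above $s_0$ for general smooth functions in aggregated frames.

Section 2 fixes the setting and gives a criterion for tree approximation. Section 3 contains the construction for affine patches, and Section 4 the matching lower bounds. Curved patches and the boundary are treated in Section 5. Section 6 draws the consequences for the algorithm of [11].

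## 2 Aggregated Spline Frames

### 2.1 The Setting

Let $d,m\ge2$ and $\square=(0,1)^d$. We write $\mathbb P_k$ for the polynomials of total degree at most $k$, and $\mathbb H_k$ for the forms of degree $k$. The space of polynomials of degree less than $m$ in each variable is denoted by $\Pi$. Thus $\mathbb P_{m-1}\subset\Pi$.

Let $\{\psi_\lambda\}$ be a wavelet basis, normalized to be a Riesz basis of $H_0^1(\square)$, with levels $|\lambda|\ge0$ and coefficient functionals $c_\lambda(f)=\int f\tilde\psi_\lambda$. We assume the usual properties of boundary adapted biorthogonal spline wavelets [7, 13].

- **(W1)** $\psi_\lambda$ is a tensor product spline of order $m$ on $\square$ with simple knots in $2^{-|\lambda|-1}\mathbb Z$.
- **(W2)** The supports of $\psi_\lambda$ and $\tilde\psi_\lambda$ lie in a ball $B_\lambda$ of radius $C_02^{-|\lambda|}$ centred in $\bar\square$. These balls have bounded overlap on each level, and $\|\tilde\psi_\lambda\|_{L_2}\lesssim2^{|\lambda|}$.
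- **(W3)** Unless $B_\lambda$ meets two opposite faces, $c_\lambda(q)=0$ for every $q\in\Pi$ that vanishes on the faces met by $B_\lambda$.

We take $C_0$ so large that the coarsest level falls under the exception in (W3). An index is *interior* if $5B_\lambda\subset\square$, and a *boundary index* otherwise. There are $O(2^{j(d-1)})$ boundary indices on level $j$.

Put $X=C^\infty(\bar\square)\cap H_0^1(\square)$. For $f\in X$, subtract a Taylor polynomial at a point near $B_\lambda$ that lies on all faces met by $B_\lambda$. This polynomial vanishes on those faces, so
$$|c_\lambda(f)|\lesssim2^{-|\lambda|(m-1+d/2)}\|f\|_{C^m}.\tag{2.1}$$
In particular, truncation by levels approximates $f$ at the rate $s_0$.

Let $\Omega=\bigcup_{i=1}^M\Omega_i$, with $C^\infty$ diffeomorphisms $\kappa_i:\bar\square\to\bar\Omega_i$. As in [11], set
$$U_\kappa f=|\det D\kappa^{-1}|^{1/2}\,f\circ\kappa^{-1},\qquad U_i=U_{\kappa_i}.$$
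The aggregated system consists of the functions $U_i\psi_\lambda$, extended by zero. Two patches are *transversal* at $x$ if no row of $D\kappa_i^{-1}(x)$ is parallel to a row of $D\kappa_{i'}^{-1}(x)$.

A sequence $\mathbf u\in\ell_2$ *represents* $u$ if $u=\sum u_{i,\lambda}U_i\psi_\lambda$. The class $\mathcal A^s_{\mathcal{AT}}$ consists of the sequences whose best approximation on aggregated trees with $N$ nodes has $\ell_2$ error $O(N^{-s})$; see [11, Section 4]. Let $\sigma_N(u)$ be the $H^1$ distance from $u$ to the set of all linear combinations of $N$ elements of the system. Define
$$s_{\mathcal{AT}}(u)=\sup\{s:\ u\text{ has a representation in }\mathcal A^s_{\mathcal{AT}}\},\qquad s_{\rm free}(u)=\sup\{s:\ \sigma_N(u)=O(N^{-s})\}.$$
Clearly $s_{\mathcal{AT}}(u)\le s_{\rm free}(u)$.

### 2.2 A Criterion for Tree Approximation

In the direct theorems we use parameters
$$s>\tfrac12,\qquad \tfrac1\tau=s+\tfrac12,\qquad\gamma:=\alpha-1-sd>0.\tag{2.2}$$
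Thus $\tau<1$. One can choose such an $\alpha$ with $\alpha<m-1+1/\tau$ if and only if $s<s^*$. Put
$$\|f\|_*^\tau=\sum_\lambda2^{\gamma\tau|\lambda|}|c_\lambda(f)|^\tau.$$
For a translation and dilation invariant polynomial space $W$ and an open set $D$, let
$$E_W(f;x,r)=r^{-d/2}\inf_{p\in W}\|f-p\|_{L_2(B(x,r))},\qquad |f|_{W,D}^\tau=\iint_{B(x,r)\subset D}E_W(f;x,r)^\tau\,\frac{dx\,dr}{r^{\alpha\tau+1}}.$$
We omit $D$ if $D=\mathbb R^d$. Both $\|\cdot\|_*^\tau$ and $|\cdot|_{W,D}^\tau$ are subadditive along $L_2$-convergent series. Scaling gives
$$|f((\cdot-z)/h)|_W^\tau=h^{d-\alpha\tau}|f|_W^\tau.\tag{2.3}$$
If the support of $f$ has diameter $O(h)$, the radii $r\ge h$ contribute to $|f|_W^\tau$ at most a multiple of
$$\|f\|_{L_2}^\tau\int_h^\infty r^{d-d\tau/2-\alpha\tau-1}\,dr\lesssim\|f\|_{L_2}^\tau\,h^{d-d\tau/2-\alpha\tau}.\tag{2.4}$$
The integral converges because $\alpha>sd$. The next lemma uses standard arguments; compare [3].

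**Lemma 2.1** *Let $f\in H_0^1(\square)$.*

*(i) If $\|f\|_*<\infty$, the coefficients of $f$ have tree approximation error $O(N^{-s})$.*

*(ii) The interior indices contribute at most $C|f|_{\Pi,\square}^\tau$ to $\|f\|_*^\tau$.*

**Proof:** For $0<\eta\le1$, the smallest tree containing all indices with $|c_\lambda|>\eta$ has size at most a multiple of
$$1+\sum_{|c_\lambda|>\eta}(1+|\lambda|)\lesssim1+\eta^{-\tau}\|f\|_*^\tau.$$
The squared error is at most $\eta^{2-\tau}\|f\|_*^\tau$. Since $(2-\tau)/(2\tau)=s$, this proves (i).

Let $\lambda$ be interior, of level $j$. If $x\in B_\lambda$ and $2\le r/(C_02^{-j})\le4$, then $B_\lambda\subset B(x,r)\subset\square$. By (W2) and (W3),
$$2^{\gamma\tau j}|c_\lambda(f)|^\tau\lesssim2^{j(\alpha\tau-d)}E_\Pi(f;x,r)^\tau.$$
Average over these $x$ and $r$, and sum over $\lambda$. □

Consequently, if $u=\sum_iU_if_i$ and all $\|f_i\|_*$ are finite, then $u$ has a representation in $\mathcal A^s_{\mathcal{AT}}$.

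## 3 Approximation Beyond the Spline Order

### 3.1 The Joint Order

In this section $O\subset\Omega$ is a nonempty open set. We assume that it is contained in the affine patches $\Omega_1,\dots,\Omega_{M_0}$ and meets no other patch. For $i\le M_0$, let $\Pi_i=\{q\circ\kappa_i^{-1}:q\in\Pi\}$. These spaces are translation and dilation invariant and contain $\mathbb P_{m-1}$.

**Definition 3.1** *The* joint order *on $O$ is the largest integer $n$ with $\mathbb P_{n-1}\subset\Pi_1+\dots+\Pi_{M_0}$.*

**Lemma 3.1** *Two transversal affine patches in the plane have joint order $\lfloor4m/3\rfloor$. In every dimension, there is a finite family of pairwise transversal affine patches with joint order $d(m-1)+1$.*

**Proof:** Let $d=2$, $k\ge m$ and $r=k-m+1$. Denote by $\pi_i$ the product of the two linear coordinate forms of patch $i$. Then $\Pi_i\cap\mathbb H_k=\pi_i^r\,\mathbb H_{k-2r}$. Transversality makes $\pi_1$ and $\pi_2$ coprime, so the sum of these two spaces has dimension
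$$2(k-2r+1)_+-(k-4r+1)_+.$$
This equals $k+1$ exactly when $k\ge4r-1$, that is, when $k\le4m/3-1$.

In general, $\Pi$ contains a nonzero form $q$ of each degree $k\le d(m-1)$, and none of higher degree. The span of $\{q\circ A:A\in GL_d\}$ is closed. Letting $A$ tend to a matrix of rank one shows that it contains all $k$th powers of linear forms, so it is $\mathbb H_k$. Finitely many matrices therefore suffice for all these $k$. A small perturbation preserves the spanning property and makes the patches transversal. □

### 3.2 An Auxiliary Expansion

Fix $k\ge2$ and a prime $P\ge k+d-1$. Let $\phi$ be the box spline with the directions
$$\xi_l=(1,l,\dots,l^{d-1}),\qquad 1\le l\le k+d-1.$$
Any $d$ of these are independent, both over $\mathbb R$ and modulo $P$. We call $k$ the order of $\phi$ and use the following facts from [2].

- The function $\phi$ is compactly supported, belongs to $W^{k-1,\infty}$, and is piecewise in $\mathbb P_{k-1}$ on a finite hyperplane arrangement.
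- The map $Tp=\sum_{\nu\in\mathbb Z^d}p(\nu)\phi(\cdot-\nu)$ is a bijection of $\mathbb P_{k-1}$.
- We have $\phi=\sum_\nu a_\nu\phi(P\cdot-\nu)$, where
$$\sum_\nu a_\nu e^{-i\nu\cdot y}=P^d\prod_l\Big(\frac1P\sum_{r=0}^{P-1}e^{-ir\xi_l\cdot y}\Big).\tag{3.1}$$

Write $\phi_{j,\nu}=\phi(P^j\cdot-\nu)$. Let $B_{j,\nu}\supset\operatorname{supp}\phi_{j,\nu}$ be the closed ball with centre $P^{-j}\nu$ and radius $CP^{-j}$, for a sufficiently large fixed $C$.

**Lemma 3.2** *There are linear functionals $\ell_{j,\nu}$ such that*
$$f=\sum_{j\ge0}\sum_\nu\ell_{j,\nu}(f)\phi_{j,\nu}\quad\text{in }L_2^{\rm loc},\qquad|\ell_{j,\nu}(f)|\lesssim P^{jd/2}\|f\|_{L_2(B_{j,\nu})}.$$
*For $j\ge1$ they vanish on $\mathbb P_{k-1}$.*

**Proof:** Choose a polynomial $\zeta$ with $\int_\square p\zeta=(T^{-1}p)(0)$ for $p\in\mathbb P_{k-1}$, and put $\mu_{j,\nu}(f)=\int_\square f(P^{-j}(y+\nu))\zeta(y)\,dy$. The operators $f\mapsto\sum_\nu\mu_{j,\nu}(f)\phi_{j,\nu}$ are local, uniformly bounded, and reproduce $\mathbb P_{k-1}$. Hence they converge to the identity in $L_2^{\rm loc}$. Telescoping gives the expansion, with
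$$\ell_{0,\nu}=\mu_{0,\nu},\qquad\ell_{j,\nu}=\mu_{j,\nu}-\sum_{\nu'}a_{\nu-P\nu'}\,\mu_{j-1,\nu'}.$$

If $\eta\in\mathbb Z^d$ is nonzero modulo $P$, at least $k$ factors in (3.1) vanish at $2\pi\eta/P$. Thus, for $p\in\mathbb P_{k-1}$, only the term $\eta=0$ survives in
$$\sum_{\nu'}a_{\nu-P\nu'}p(\nu')=P^{-d}\sum_{\eta\bmod P}e^{2\pi i\eta\cdot\nu/P}\sum_ta_te^{-2\pi i\eta\cdot t/P}\,p\Big(\frac{\nu-t}P\Big).$$
It follows that, for $f\in\mathbb P_{k-1}$ and $j\ge1$, the sequence $\nu\mapsto\ell_{j,\nu}(f)$ is a polynomial of degree less than $k$. Its image under $T$ is zero, by polynomial reproduction on the levels $j-1$ and $j$. Hence the sequence is zero. □

### 3.3 Bubbles with Prescribed Polynomial Germs

**Definition 3.2** *A compactly supported function $a\in W^{m-1,\infty}(\mathbb R^d)$ is* tame *if, near almost every $x$, it coincides with a polynomial $a_x$, its* germ*, and if*
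$$\omega(a;x,r):=\|D^{m-1}(a-a_x)\|_{L_\infty(B(x,r))}$$
*satisfies $\int\omega(a;x,r)^\tau dx\lesssim r$ on every bounded range of $r$.*

Tame functions form a linear space. A compactly supported piecewise polynomial in $W^{m-1,\infty}$ with finitely many polyhedral pieces is tame. Indeed, $\omega$ is then bounded and vanishes outside the $r$-neighbourhood of the break set.

Since $a-a_x$ vanishes near $x$, we have
$$\|a-a_x\|_{L_\infty(B(x,r))}\lesssim r^{m-1}\omega(a;x,r).\tag{3.2}$$
If the germs lie in $W$, this gives $\int E_W(a;x,r)^\tau dx\lesssim r^{(m-1)\tau+1}$ for $r\le1$. Together with (2.4), we obtain
$$a\text{ tame with germs in }W,\quad\alpha<m-1+1/\tau\quad\Longrightarrow\quad|a|_W<\infty.\tag{3.3}$$

The next lemma localizes a polynomial without changing its class modulo $\mathbb P_{m-1}$.

**Lemma 3.3** *Let $K$ be a bounded open convex polytope and $q$ a polynomial. There is a tame function $b[K,q]$, linear in $q$, that vanishes outside $K$ and whose germs in $K$ belong to $q+\mathbb P_{m-1}$.*

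**Proof:** Use Lemma 3.2 with $k=m$, and set
$$b=\sum_{B_{j,\nu}\subset K}\ell_{j,\nu}(q)\phi_{j,\nu},\qquad w_j=\sum_{\nu:\,B_{j,\nu}\cap\partial K\ne\emptyset}\ell_{j,\nu}(q)\phi_{j,\nu},\qquad w=\sum_jw_j.$$
The coefficients on level $j$ are $O(P^{-jm})$. Hence each level has $W^{m-1,\infty}$ norm $O(P^{-j})$, and both series converge in that space. We have $b=0$ outside $K$ and $b=q-w$ in $K$.

The function $w_j$ is supported within distance $O(P^{-j})$ of $\partial K$. The series for $w$ is therefore locally finite away from $\partial K$, and its germs lie in $\mathbb P_{m-1}$.

The derivative $D^{m-1}w_j$ is piecewise constant. Thus $\omega(w_j;x,r)\lesssim P^{-j}$, and this quantity vanishes outside the $r$-neighbourhood of the break set of $w_j$. That neighbourhood has measure $O(r)$, uniformly in $j$. For $r\le P^{-j}$, there are $O(P^{j(d-1)})$ terms, each contributing $O(rP^{-j(d-1)})$. For $r>P^{-j}$, the neighbourhood lies within distance $O(r)$ of $\partial K$. Consequently,
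$$\int\omega(w;x,r)^\tau dx\lesssim\sum_jP^{-j\tau}r\lesssim r.$$

If $B(x,r)$ misses $\partial K$, then $\omega(b;x,r)$ is either zero or equal to $\omega(w;x,r)$. The remaining points $x$ form a set of measure $O(r)$, on which $\omega(b;x,r)$ is bounded. □

**Lemma 3.4** *Suppose that $n>m$, and let $\Phi$ be the box spline of order $n$. Then $\Phi=\sum_{i\le M_0}\Phi_i$, where $\Phi_i$ is tame, has germs in $\Pi_i$, and is supported in $\operatorname{supp}\Phi$.*

**Proof:** On each cell $K$ of the arrangement where $\Phi$ is nonzero, write $\Phi=\sum_iq_{K,i}$ with $q_{K,i}\in\Pi_i$. Put
$$\Phi_i=\sum_Kb[K,q_{K,i}]\quad(i\ge2),\qquad\Phi_1=\Phi-\sum_{i\ge2}\Phi_i.$$
These functions are tame. For every $i$, including $i=1$, the germs of $\Phi_i$ in $K$ belong to $q_{K,i}+\mathbb P_{m-1}\subset\Pi_i$. □

### 3.4 A Direct Theorem

**Theorem 3.1** *Assume $n>m$, (2.2), and $\alpha<\min\{n,m-1+1/\tau\}$. If $u\in L_2(\mathbb R^d)$ has compact support in $O$ and $|u|_{\mathbb P_{n-1}}<\infty$, then $u$ has a representation in $\mathcal A^s_{\mathcal{AT}}$. This applies to every $u\in C_c^\infty(O)$.*

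**Proof:** Expand $u$ by Lemma 3.2 with $k=n$. After a dilation, we may assume that all balls $B_{j,\nu}$ meeting $\operatorname{supp}u$ lie in a fixed compact subset of $O$. Averaging as in Lemma 2.1(ii) gives
$$S:=\sum_{j,\nu}P^{j(\alpha\tau-d)}|\ell_{j,\nu}(u)|^\tau\lesssim\|u\|_{L_2}^\tau+|u|_{\mathbb P_{n-1}}^\tau<\infty.$$
Define
$$u_i=\sum_{j,\nu}\ell_{j,\nu}(u)\,\Phi_i(P^j\cdot-\nu).$$
Since $\tau<1$ and $\alpha-d/\tau>1-d/2$, this series converges absolutely in $H^1$. We have $u=\sum_iu_i$. By (2.3) and (3.3), $|u_i|_{\Pi_i}^\tau\lesssim S$.

An affine change of variables gives $|U_i^{-1}u_i|_\Pi<\infty$. This function has compact support in $\square$, so only finitely many of its boundary coefficients are nonzero. Lemma 2.1 proves the assertion.

For $u\in C_c^\infty(O)$, the hypothesis follows from $E_{\mathbb P_{n-1}}(u;x,r)\lesssim r^n$ and (2.4). □

**Remark 3.1** For compactly supported $u\in L_2$ and $sd<\alpha<n$, finiteness of $|u|_{\mathbb P_{n-1}}$ is equivalent to $u\in B^\alpha_\tau(L_\tau(\mathbb R^d))$; see [16, Section 3.5.1]. Thus, for $s<s^*$, Theorem 3.1 is the usual Besov criterion for tree approximation with the spline order replaced by the joint order.

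## 4 Lower Bounds

### 4.1 The Obstruction from Polynomial Reproduction

The first bound is the classical saturation argument, applied to several grids at once.

**Lemma 4.1** *In the setting of Section 3.1, let $\mathcal D$ be a homogeneous constant coefficient operator of order $k$ that annihilates every $\Pi_i$. If $u$ is smooth on $O$ and $\mathcal Du\not\equiv0$ there, then $\sigma_N(u)\gtrsim N^{-(k-1)/d}$.*

**Proof:** Choose a cube in $O$ on which $|\mathcal Du|\ge c>0$. Divide it into subcubes of side $r\eqsim\eta N^{-1/d}$, and let $v$ be an $N$-term sum. Its terms with $2^{-|\lambda|}\le r$ meet $O(N)$ subcubes. For a small fixed $\eta$, at least half of the subcubes meet no such term.

Each of these subcubes is crossed by boundedly many knot hyperplanes of $v$. It therefore contains a ball $B$ of radius $\eqsim r$ on which $\mathcal Dv=0$. Test against a scaled nonnegative bump $\varphi$ in $B$ and integrate by parts $k-1$ times:
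$$r^d\lesssim\Big|\int\mathcal D(u-v)\,\varphi\Big|\lesssim r^{d/2-k+1}\|\nabla(u-v)\|_{L_2(B)}.$$
Squaring and summing over the balls gives $\|\nabla(u-v)\|_{L_2}\gtrsim r^{k-1}$. □

### 4.2 The Obstruction from Jumps

The second bound does not depend on the joint order. Set
$$\vartheta_N=\begin{cases}N^{-s^*},&2m-2>d,\\ (N\log N)^{-1/2},&2m-2=d,\\ N^{-s_0},&2m-2<d.\end{cases}$$
Up to the logarithm in the middle case, this is $N^{-\max\{s_0,s^*\}}$.

**Theorem 4.1** *Let $x_0\in\Omega$ lie on no patch boundary, and let the patches containing it be pairwise transversal at $x_0$. Suppose that $u\in H_0^1(\Omega)$ is smooth near $x_0$, but agrees on no neighbourhood of $x_0$ with an element of*
$$W=\sum_{i:\,x_0\in\Omega_i}U_i\Pi.$$
*Let $v^N$ be $N$-term sums. Assume that the patches containing $x_0$ are affine, or that the coefficient vectors of the $v^N$ are bounded in $\ell_2$. Then*
$$\liminf_{N\to\infty}\ \vartheta_N^{-1}\|u-v^N\|_{H^1}>0.$$

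**Proof:** Suppose that $\varepsilon_N:=\|u-v^N\|_{H^1}=o(\vartheta_N)$ along a subsequence. Write $v=v^N=\sum_iv_i$ according to the patches. We show that, on a fixed neighbourhood of $x_0$, each $v_i$ differs from an element of $U_i\Pi$ by a function tending to zero in measure. A finite-dimensional space is closed under convergence in measure, so this gives the contradiction $u\in W$ near $x_0$.

It suffices to treat $v_1$. After applying $U_1^{-1}$, it is a tensor product spline. Every other $v_i$ has the form $w_i\,(S_i\circ\Gamma_i)$, with a spline $S_i$, a fixed smooth weight $w_i$, and $\Gamma_i=\kappa_i^{-1}\circ\kappa_1$. Choose a small axis-parallel cube $R$ about the preimage of $x_0$. By transversality, for each component of $\Gamma_i$ and each $k$, some partial derivative $\partial_{k'}$ with $k'\ne k$ is bounded away from zero near $R$.

Fix $k$, and let $\mu$ be the total variation measure of $\partial_k^mv_1$. It is carried by the knot hyperplanes orthogonal to $e_k$. Define the 1-Lipschitz function
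$$h(x)=\min\Big\{N^{-1/d},\ \min_\lambda\big(2^{-|\lambda|}+\operatorname{dist}(x,\Sigma_\lambda)\big)\Big\},$$
where $\Sigma_\lambda$ runs through the supports of the terms of $v$. For $r<N^{-1/d}$,
$$\{h\le r\}\text{ is covered by }N\text{ balls of radius }O(r).\tag{4.1}$$

*Step 1: the error controls the jumps.* Let $x\in R$, $h=h(x)$ and $B=B(x,h/2)$. We claim that
$$\mu(B(x,h/4))\lesssim h^{d/2+1-m}\|\nabla(u-v)\|_{L_2(B)}+h^{d+1}.\tag{4.2}$$
Discard the terms that do not meet $B$. The others satisfy $2^{-|\lambda|}>h/2$. Their knots therefore lie in $\rho\mathbb Z$, where $\rho$ is the largest power of two not exceeding $h/(16d)$.

Let $F\subset\{y_k=a\}$ be one of the boundedly many facets of this grid that meet $B(x,h/4)$. The two adjacent cells lie in $B$, and on them
$$v_1=p+(y_k-a)_+^{m-1}g,$$
where $p,g\in\Pi$ and $g$ does not depend on $y_k$. Thus $\mu(F)\lesssim h^{d-1}\|g\|_{L_\infty(F)}$.

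By transversality, the points of $F$ at which some component of some $\Gamma_i$, $i\ne1$, is within $\eta\rho$ of $\rho\mathbb Z$ form a fraction $O(\eta)$ of $F$. Hence the two cells contain a ball $B'$, centred on $F$ and of radius $\eqsim h$, that meets no knot surface of another patch.

Let $J=dm+m$. On $B'$, the function $u-\sum_{i\ne1}v_i$ differs from an element of $\mathbb P_J$ by a function with gradient $O(h^m)$. For affine patches this is immediate, since the $v_i$ are themselves polynomials there. In the other case, $\|S_i\|_{L_2}\lesssim1$ bounds the coefficients of each polynomial piece of $S_i$ by $Ch^{-dm}$, and Taylor's formula gives the assertion.

Scaling and equivalence of norms in finite dimensions now yield
$$h^{m-2+d/2}\|g\|_{L_\infty(F)}\lesssim\inf_{\tilde p\in\mathbb P_J}\big\|\nabla\big((y_k-a)_+^{m-1}g-\tilde p\big)\big\|_{L_2(B')}\lesssim\|\nabla(u-v)\|_{L_2(B)}+h^{m+d/2}.$$
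This proves (4.2).

*Step 2: the jumps are small on most lines.* Fix $\eta\in(0,1)$, and put
$$h_*=\eta N^{-1/(d-1)},\qquad R_*=\{x\in R:h(x)\ge h_*\}.$$
By Vitali's lemma there are points $x_\nu\in R_*$, with $h_\nu=h(x_\nu)$, such that the balls $B(x_\nu,h_\nu/20)$ are disjoint and the balls $B(x_\nu,h_\nu/4)$ cover $R_*$. Since $h$ is 1-Lipschitz, the balls $B(x_\nu,h_\nu/2)$ have bounded overlap.

Each dyadic range contains $O(N)$ of the numbers $h_\nu$. This follows from (4.1), or from the volume of $R$ for the top range. Summing over the ranges between $h_*$ and $N^{-1/d}$ gives
$$\sum_\nu h_\nu^{d+2-2m}\le C_\eta\vartheta_N^{-2},\qquad\sum_\nu h_\nu^{d+1}\lesssim N^{-1/d}.$$
By (4.2) and the Cauchy–Schwarz inequality,
$$\mu(R_*)\le C'_\eta\,\varepsilon_N/\vartheta_N+CN^{-1/d}\longrightarrow0.$$

Let $V_k(x')$ be the sum of the absolute jumps of $\partial_k^{m-1}v_1$ on the segment of $R$ parallel to $e_k$ with transverse coordinate $x'$. By (4.1), the segments meeting $R\setminus R_*$ have transverse measure $O(Nh_*^{d-1})=O(\eta^{d-1})$. The integral of $V_k$ over the other segments is at most $\mu(R_*)$. Since $\eta$ is arbitrary, $V_k\to0$ in measure. This holds for every $k$.

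*Step 3: interpolation.* In each side of $R$, fix $m$ disjoint closed subintervals. Choose one node $z_{k,l}$ uniformly in each of them, independently. Let $I_k$ be Lagrange interpolation in the $k$th variable at these nodes.

On each segment, $v_1$ is within $CV_k$ of a polynomial of degree less than $m$. Hence $|v_1-I_kv_1|\lesssim V_k$. The function
$$v_1-I_1\cdots I_dv_1=\sum_kI_1\cdots I_{k-1}(v_1-I_kv_1)$$
is therefore bounded at $x$ by a constant times a finite sum of values
$$V_k(z_{1,l_1},\dots,z_{k-1,l_{k-1}},x_{k+1},\dots,x_d).$$
For $x$ uniform in $R$, these arguments have bounded densities. Thus the expectation of $\int_R\min\{1,|v_1-I_1\cdots I_dv_1|\}$ tends to zero. For each $N$, choose nodes at which this integral does not exceed its expectation. Since $I_1\cdots I_dv_1\in\Pi$, the proof is complete. □

### 4.3 The Exact Rate

**Theorem 4.2** *Let the open set $O$ lie in pairwise transversal affine patches of joint order $n$ and meet no other patch. Then every nonzero $u\in C_c^\infty(O)$ satisfies*
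$$s_{\mathcal{AT}}(u)=s_{\rm free}(u)=\max\Big\{s_0,\ \min\Big\{\frac{n-1}d,\,s^*\Big\}\Big\}.$$
*For two patches in the plane, this number is $(\lfloor4m/3\rfloor-1)/2$. In every dimension it is $\max\{s_0,s^*\}$ for a suitable finite family of patches.*

**Proof:** By (2.1), $s_{\mathcal{AT}}(u)\ge s_0$. If $s_0<s<\min\{(n-1)/d,s^*\}$, then $n>m$ and $s>1/2$. Theorem 3.1 applies with $\alpha$ slightly larger than $1+sd$.

For the converse, let $W=\sum_i\Pi_i$. Since $W$ is dilation invariant, it is the sum of its homogeneous parts, and $W\cap\mathbb H_n\ne\mathbb H_n$. Choose a nonzero homogeneous operator $\mathcal D$ of order $n$ that annihilates $W\cap\mathbb H_n$. Then $\mathcal Dp(0)=0$ for all $p\in W$. By translation invariance, $\mathcal D$ annihilates $W$.

The Fourier transform shows that $\mathcal Du\not\equiv0$. Lemma 4.1 gives $s_{\rm free}(u)\le(n-1)/d$. Theorem 4.1, at a point where $\mathcal Du\ne0$, gives $s_{\rm free}(u)\le\max\{s_0,s^*\}$. As $n\ge m$, these bounds prove the formula. The two special cases follow from Lemma 3.1. □

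## 5 Curved Patches and the Boundary

### 5.1 A Second Parametrization

By Lemma 4.1, a region served by only one basis limits the rate of a general smooth function to $s_0$. We therefore cover the whole domain twice. The two grids become tangent at the boundary, and we must control this degeneration.

Throughout this section, $m>1+d/2$, so that $m\ge3$ and
$$s_1:=\min\{m/d,s^*\}>s_0.$$
With indices modulo $d$, define
$$\theta(x)_k=x_k+\tfrac12x_k(1-x_k)x_{k-1}.\tag{5.1}$$
The map $\theta-\mathrm{id}$ has Lipschitz constant at most $5/8$ in the maximum norm on $\bar\square$. Also, $\theta$ maps the interior and each face into themselves. It is therefore a diffeomorphism of $\bar\square$ onto itself. The *doubled system* uses the parametrizations $\kappa_i$ and $\kappa_i\circ\theta$ for $1\le i\le M$.

Write $U=U_\theta$, and define a vector-valued differential operator $L$ by
$$(Lf)\circ\theta=\big(\partial_k^m(U^{-1}f)\big)_{k=1}^d.$$
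Its coefficients are smooth on $\bar\square$. Write $L=L_0+L_1$, where $L_0$ is the principal part and $L_1$ has order at most $m-1$. Let $\mathbb K\subset\Pi\cap\mathbb H_m$ be the span of the forms $q_l(y)=y_l^{m-1}y_{l+1}$, with a fixed norm $|\cdot|$.

**Lemma 5.1** *For $z\in\square$ and $e\in\mathbb R^d$, there is a unique $q\in\mathbb K$ with $L_0(z)q=e$. It satisfies $|q|\lesssim|e|/\operatorname{dist}(z,\partial\square)$.*

**Proof:** For $z=\theta(x)$, we have
$$L_0(z)q=m!\,|\det D\theta(x)|^{1/2}\big(q(\partial_k\theta(x))\big)_k.$$
Here $\partial_k\theta=\xi_ke_k+\zeta_ke_{k+1}$, with
$$\tfrac12\le\xi_k\le\tfrac32,\qquad\tfrac14\operatorname{dist}(x,\partial\square)\le\zeta_k\le\tfrac18.$$
The matrix $(q_l(\partial_k\theta))_{k,l}$ has diagonal entries $\xi_k^{m-1}\zeta_k$. For $d\ge3$ it is diagonal. For $d=2$, the other entry in row $k$ is $\zeta_k^{m-1}\xi_k\le\frac14\xi_k^{m-1}\zeta_k$. The assertion follows from diagonal dominance. □

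### 5.2 Splitting a Smooth Function

Fix $s\in(s_0,s_1)$. Choose $\alpha$ with $1+sd<\alpha<\min\{m+1,m-1+1/\tau\}$, and put $\beta=\alpha-m$. Then
$$0<\beta<1,\qquad(1+\beta)\tau<1.\tag{5.2}$$

For a dyadic cube $K=z+h\square$ in $\square$ and $q\in\mathbb K$, define
$$b=b_{K,q}=h^m\,b[\square,q]((\cdot-z)/h).$$
Its germs in $K$ belong to $q+\mathbb P_{m-1}\subset\Pi$. By Lemma 3.3 and scaling,
$$\|D^lb\|_\infty\lesssim h^{m-l}|q|\quad(l<m),\qquad\int\omega(b;x,r)^\tau dx\lesssim(h|q|)^\tau h^{d-1}r\quad(r\lesssim h).\tag{5.3}$$
All derivatives of the germ $b_x$ at $x$ are $O(|q|)$. The notation $Lb$ always means the function $x\mapsto(Lb_x)(x)$, defined almost everywhere. It omits the singular part of the distributional derivative.

We shall construct a sum of bubbles with $\sum Lb=Lu$ almost everywhere. To make use of this identity, define, for $f\in H_0^1(\square)$ and measurable $g:\square\to\mathbb R^d$,
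$$\mathcal N(f,g)=\iint_{B(x,r)\subset\square}E_\Pi\Big(f-\sum_kg_k(x)\frac{y_k^m}{m!};x,r\Big)^\tau\frac{dx\,dr}{r^{\alpha\tau+1}}+\sum_{\lambda\ \rm boundary}2^{\gamma\tau|\lambda|}|c_\lambda(f)|^\tau.$$
Here $y$ is the variable on $B(x,r)$. The functional $\mathcal N$ is subadditive along series whose first components converge in $L_2$ and whose second components converge almost everywhere. By Lemma 2.1(ii),
$$\|f\|_*^\tau\lesssim\mathcal N(f,0).\tag{5.4}$$

**Lemma 5.2** *For $u\in X$, we have $\mathcal N(U^{-1}u,(Lu)\circ\theta)\lesssim\|u\|_{C^{m+1}}^\tau$. If $h\lesssim\operatorname{dist}(K,\partial\square)$, then $b=b_{K,q}$ satisfies*
$$\mathcal N(b,0)+\mathcal N(U^{-1}b,(Lb)\circ\theta)\lesssim h^{d-\beta\tau}|q|^\tau.$$

**Proof:** The only monomials of degree at most $m$ outside $\Pi$ are the $y_k^m$. For smooth $f$ and $g_k=\partial_k^mf$, the local error in $\mathcal N$ is therefore $O(r^{m+1}\|f\|_{C^{m+1}})$. The resulting integral converges because $\beta<1$. By (2.1), the boundary sum is at most $C\|f\|_{C^m}^\tau\sum_j2^{j(\beta\tau-1)}$, which is finite. This proves the first assertion.

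For a bubble, consider first the boundary sums. A boundary coefficient of $b$ or $U^{-1}b$ on level $j$ can be nonzero only if $2^j\lesssim1/h$. There are boundedly many such coefficients on each level, each of size $O(2^jh^{m+d/2}|q|)$. They contribute at most a multiple of
$$h^{(m+d/2-1-\gamma)\tau}|q|^\tau=h^{d-\beta\tau}|q|^\tau.$$
The integral in $\mathcal N(b,0)$ has the same bound, by (2.3) and (3.3).

It remains to estimate the integral for $U^{-1}b$. For $r\le h$, compare $b$ with its germ at $\theta(x)$. The smooth estimate and (3.2) bound the local error by a multiple of
$$r^{m+1}|q|\,\mathbf 1_K(\theta(x))+r^{m-1}\omega(b;\theta(x),Cr).$$
By (5.3) and (5.2), these radii contribute at most a multiple of
$$|q|^\tau\int_0^h\big(h^dr^{(1-\beta)\tau}+h^{\tau+d-1}r^{1-(1+\beta)\tau}\big)\frac{dr}r\lesssim h^{d-\beta\tau}|q|^\tau.$$
For $r>h$, the local error is at most
$$E_\Pi(U^{-1}b;x,r)+Cr^m|q|\,\mathbf 1_K(\theta(x)).$$
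The first term gives the required bound by (2.4). The second contributes $C|q|^\tau h^d\int_h^\infty r^{-\beta\tau-1}dr\lesssim h^{d-\beta\tau}|q|^\tau$. □

**Lemma 5.3** *For every sufficiently small dyadic $\delta>0$ and every $u\in X$, there is $v\in H_0^1(\square)$ with*
$$\|v\|_{H^1}\lesssim\delta^{1/2}\|u\|_{C^{m+1}},\qquad\|v\|_*+\|U^{-1}(u-v)\|_*\lesssim\delta^{-1}\|u\|_{C^{m+1}}.$$
*The constants and the smallness condition on $\delta$ do not depend on $u$.*

**Proof:** Normalize $\|u\|_{C^{m+1}}=1$. Take a Whitney decomposition of $\square$ into dyadic cubes $J$ of side $h_J\eqsim\operatorname{dist}(J,\partial\square)$. There are $O(2^{j(d-1)})$ such cubes of side $2^{-j}$.

*Step 1: sequences on one Whitney cube.* Fix $J$. Consider sequences $\mathbf e=(e_K)$ of vectors in $\mathbb R^d$, indexed by the dyadic cubes $K\subset J$ with side $h_K\le\delta h_J$. Put
$$N_\tau(\mathbf e)=\sum_Kh_K^{d-\beta\tau}|e_K|^\tau,\qquad N_1(\mathbf e)=\sum_Kh_K^d|e_K|,\qquad\mathsf S\mathbf e=\sum_Ke_K\mathbf 1_K.$$
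We expand functions by martingale differences. A starting cube receives the mean over that cube. Each smaller cube receives its mean minus the mean over its parent.

Expand the Lipschitz function $Lu$ in this way, starting from the cubes of side $\delta h_J$. The starting coefficients are $O(1)$, and the others are $O(h_K)$. We obtain $\mathsf S\mathbf e^0=Lu$ on $J$, with
$$N_\tau(\mathbf e^0)\lesssim h_J^d(\delta h_J)^{-\beta\tau},\qquad N_1(\mathbf e^0)\lesssim h_J^d.\tag{5.5}$$

*Step 2: one bubble almost realizes one coefficient.* Take one of these cubes $K$, with side $h$ and centre $z_K$, and a vector $e\in\mathbb R^d$. Let $q=q_K(e)$ solve $L_0(z_K)q=e$. Lemma 5.1 gives $|q|\lesssim|e|/h_J$, and hence $h|q|\lesssim\delta|e|$.

For $b=b_{K,q}$, the remainder $\varrho=Lb-e\mathbf 1_K$ vanishes outside $K$. Inside $K$ it equals
$$(L_0(x)-L_0(z_K))q+L_1b.$$
By (5.3), it is $O(h|q|)$. For almost every $x\in K$ and $r\lesssim h$, its oscillation on $K\cap B(x,r)$ is $O(r|q|+\omega(b;x,r))$.

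Expand $\varrho$ starting from $K$. For a cube $K'\subset K$ of side $r$ and almost every $x\in K'$, the coefficient satisfies
$$|\varrho_{K'}|\lesssim\min\{h|q|,\ r|q|+\omega(b;x,Cr)\}.$$
By (5.3),
$$\sum_{h_{K'}=r}r^d|\varrho_{K'}|^\tau\lesssim(h|q|)^\tau h^d(r/h)^\tau.$$
Sum over $r$, using $\beta<1$ for $N_\tau$ and the bound $|\varrho_{K'}|\lesssim h|q|$ for $N_1$. This gives
$$N_\tau((\varrho_{K'}))\lesssim\delta^\tau h^{d-\beta\tau}|e|^\tau,\qquad N_1((\varrho_{K'}))\lesssim\delta h^d|e|.\tag{5.6}$$

*Step 3: exact correction.* The assignments $e\mapsto(\varrho_{K'})$ are the columns of a linear operator $\mathsf R$ on sequences. By (5.6), for small $\delta$ it reduces both $N_\tau$ and $N_1$ by a factor of at least two, uniformly in $J$. Thus $\mathbf e=\sum_{l\ge0}(-\mathsf R)^l\mathbf e^0$ also satisfies the bounds (5.5). With $q_K=q_K(e_K)$, we have
$$\sum_KLb_{K,q_K}=\mathsf S(I+\mathsf R)\mathbf e=Lu\quad\text{almost everywhere on }J.\tag{5.7}$$
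This series converges absolutely in $L_1(J)$.

*Step 4: summation up to the boundary.* Set $v=\sum_J\sum_Kb_{K,q_K}$. Since $m-1-d/2\ge1/2$,
$$\sum_{J,K}\|b_{K,q_K}\|_{H^1}\lesssim\sum_{J,K}h_K^{m-1+d/2}\frac{|e_K|}{h_J}\lesssim\delta^{1/2}\sum_Jh_J^{d-1/2}\lesssim\delta^{1/2}.$$
Moreover,
$$\sum_{J,K}h_K^{d-\beta\tau}|q_K|^\tau\lesssim\delta^{-\beta\tau}\sum_Jh_J^{d-(1+\beta)\tau}\lesssim\delta^{-\tau},$$
where the last sum converges by (5.2).

Now apply Lemma 5.2 and the subadditivity of $\mathcal N$. For $U^{-1}(u-v)$, the second components cancel by (5.7). Hence
$$\mathcal N(v,0)+\mathcal N(U^{-1}(u-v),0)\lesssim\delta^{-\tau},$$
and (5.4) completes the proof. □

### 5.3 A Dual Frame with the Higher Rate

A *smooth partition of unity* consists of functions $\sigma_i\in C^\infty(\bar\Omega)$ with $\sum_i\sigma_i=1$ and $\sigma_iH_0^1(\Omega)\subset H_0^1(\Omega_i)$. Every bounded smooth domain has a covering with such a partition, obtained from boundary charts and interior cubes.

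A *coefficient map* is a bounded linear map $C:H_0^1(\Omega)\to\ell_2$ such that $Cu$ represents $u$. Equivalently, it is the analysis operator of a dual frame.

**Theorem 5.1** *Let $m>1+d/2$, and suppose that the covering has a smooth partition of unity. Then the doubled system has the following properties.*

*(i) For every $s<s_1$, there is a coefficient map $C_s$ with $C_su\in\mathcal A^s_{\mathcal{AT}}$ for all $u\in C^\infty(\bar\Omega)\cap H_0^1(\Omega)$. In particular, $s_{\mathcal{AT}}(u)\ge s_1$ for these $u$.*

*(ii) Suppose that $x_0\in\Omega_i$ lies in no other closed patch of the original covering. If such a $u$ agrees on no neighbourhood of $x_0$ with an element of the finite-dimensional space $U_i(\Pi+U\Pi)$, then $s_{\mathcal{AT}}(u)\le s^*$. If also $m\le3d/2$, then $s_{\mathcal{AT}}(u)=s^*$.*

**Proof:** We may assume $s>s_0$. Put $\varpi=\prod_kx_k(1-x_k)$. Let $p_l$, $l\ge1$, be the tensor product Jacobi polynomials that are orthonormal for the weight $\varpi^2$, ordered by degree. The functions $\chi_l=\varpi p_l\in X$ form an orthonormal basis of $L_2(\square)$. By the inverse inequalities for polynomials, their $C^{m+1}$ norms grow at most polynomially in $l$. For $f\in X$, the quotient $f/\varpi$ is smooth on $\bar\square$. Jackson's theorem shows that $\langle f,\chi_l\rangle$ decays faster than every power of $l$.

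Apply Lemma 5.3 to $\chi_l$, with $\delta$ comparable to a sufficiently high power of $1/l$. We obtain functions $v_l$ with $\|v_l\|_{H^1}\lesssim l^{-2}$, for which $\|v_l\|_*+\|U^{-1}(\chi_l-v_l)\|_*$ grows at most polynomially. The operator
$$Vf=\sum_l\langle f,\chi_l\rangle v_l$$
is bounded from $L_2$ to $H_0^1$. For $f\in X$, subadditivity gives
$$\|Vf\|_*+\|U^{-1}(f-Vf)\|_*<\infty.$$

For $u\in H_0^1(\Omega)$, put $f_i=U_i^{-1}(\sigma_iu)$. Assign the coefficients of $Vf_i$ to $\kappa_i$, and those of $U^{-1}(f_i-Vf_i)$ to $\kappa_i\circ\theta$. Since $U_{\kappa_i\circ\theta}=U_iU$, this defines a coefficient map. If $u$ is smooth, then $f_i\in X$, and Lemma 2.1 proves (i).

The two grids on $\Omega_i$ are transversal at every interior point. Indeed, both $\partial_j\theta$ and $\partial_{j-1}\theta$ have a nonzero $j$th component, so no $d-1$ columns of $D\theta$ span a coordinate hyperplane. Truncations of an $\ell_2$ sequence are bounded, and Theorem 4.1 gives $s_{\mathcal{AT}}(u)\le s^*$. Finally, $s_1=s^*$ if and only if $m\le3d/2$. □

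## 6 Consequences for modSOLVE

Consider the equation $Au+G(u)=f$ in $H_0^1(\Omega)$ under the assumptions of [11, Sections 2 and 3]. Composing synthesis with a coefficient map $C$ gives a bounded projector $\mathbf Q$ whose kernel is that of the stiffness matrix. Every discrete solution $\mathbf u$ then satisfies $\mathbf{Qu}=Cu$.

We use two properties of the output $\mathbf u_\varepsilon$ of **modSOLVE**, which is Algorithm 2 of [11]. By Lemmas 3.4 and 4.2 there,
$$\|\mathbf{Qu}-\mathbf u_\varepsilon\|_{\ell_2}\le\varepsilon,\qquad\text{and}\qquad\#\operatorname{supp}\mathbf u_\varepsilon\lesssim\varepsilon^{-1/s}\ \text{ if }\ \mathbf{Qu}\in\mathcal A^s_{\mathcal{AT}}.\tag{6.1}$$

**Theorem 6.1** *Use the doubled frame of Theorem 5.1. There is a finite-dimensional space $Z$ such that the following holds, as $\varepsilon\to0$, whenever the solution $u$ is smooth on $\bar\Omega$ and does not belong to $Z$.*

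*(i) If $\mathbf Q$ comes from the partition of unity dual [11, (2.29)], for any smooth partition of unity of the doubled covering, then*
$$\#\operatorname{supp}\mathbf u_\varepsilon\eqsim\varepsilon^{-1/s_0}.$$

*(ii) For every $s\in(s_0,s_1)$, the projector coming from $C_s$ gives*
$$\#\operatorname{supp}\mathbf u_\varepsilon\lesssim\varepsilon^{-1/s}.$$

*In particular, the projectors in (i) do not map $\mathcal A^s_{\mathcal{AT}}$ into itself for any $s\in(s_0,s_1)$.*

**Proof:** Let $i$ now run over all $2M$ patches, and set $Z=\sum_iU_i(\Pi\cap H_0^1(\square))$. In (i), $\mathbf{Qu}$ consists of the coefficients of the functions $f_i=U_i^{-1}(\sigma_iu)\in X$. The upper bound follows from (2.1) and (6.1).

Since $u\notin Z$, some $f_i$ does not belong to $\Pi$. Hence $\partial_k^mf_i\not\equiv0$ for some $k$. Apply Lemma 4.1 to the single patch $\square$. By the Riesz basis property, every vector with $N$ nonzero entries has distance at least $cN^{-s_0}$ from $\mathbf{Qu}$. With (6.1), this proves the lower bound.

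Assertion (ii) follows from Theorem 5.1 and (6.1). Finally, the projector in (i) sends $C_su\in\mathcal A^s_{\mathcal{AT}}$ to a sequence that has no rate above $s_0$. □

For example, let $\Omega$ be a bounded smooth planar domain, and consider $-\Delta u+u^3=f$ with zero boundary values and $f\in C^\infty(\bar\Omega)$. The solution is smooth by elliptic regularity. With quadratic splines and $u\notin Z$, the partition of unity projector forces an output of order $\varepsilon^{-1}$ coefficients. In the same frame, $O(\varepsilon^{-2/3-\eta})$ coefficients on an aggregated tree suffice, for every $\eta>0$. This is consistent with [11, Theorem 6.2], whose hypothesis on $\mathbf Q$ fails in this range.

Theorem 6.1(ii) concerns the size of the output. We have not shown that the new projector can be applied in linear time. It also remains open whether finitely many parametrizations yield all rates below $s^*$ up to the boundary when $m>3d/2$, and whether grids with common knot hyperplanes can exceed $\max\{s_0,s^*\}$.
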